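# On the Convergence Behavior of GMRES for Prescribed Eigenvectors and for a Prescribed Matrix

Claude

*Autonomous unpublished manuscript*

Every nonincreasing GMRES convergence curve is known to be compatible with any nonzero eigenvalues, provided that the eigenvectors may be fitted to the curve. This paper asks what remains possible when the eigenvectors are given. Over the complex numbers, it is shown that for any eigenvector matrix of order $N$, every positive nonincreasing curve of $N-1$ steps occurs for some initial residual. The eigenvalues may be taken from any given compact set which separates the origin from infinity. The matrix itself is then fixed. If a rectifiable loop about the origin lies within distance $\epsilon$ of its spectrum, or lies in its $\epsilon$-pseudospectrum, then a complex initial residual can be chosen to reproduce exactly any curve of $n$ steps which ends above $C^n\sqrt\epsilon$. Here $C$ depends only on the loop and, in the second case, on the norm of the matrix. Finally, for a family of real or complex matrices with bounded condition numbers, either one restart frequency gives uniform convergence or every finite convergence curve occurs.

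KEY WORDS  Nonsymmetric linear systems  GMRES  Convergence curves  Stagnation  Pseudospectra  Restarting

## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let the GMRES method [16] be applied in exact arithmetic to

$$Au=b \tag{1.1}$$

with $A\in\mathbb K^{N\times N}$ nonsingular. If $r\ne0$ is the initial residual, then the relative residual norm after $k$ steps is

$$\rho_k(A,r)=\min_{\deg p\le k,\ p(0)=1}\frac{\|p(A)r\|}{\|r\|} \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. It satisfies

$$\rho_k(A,r)\le\varphi_k(A)\equiv\min_{\deg p\le k,\ p(0)=1}\|p(A)\| \tag{1.3}$$

If $\rho_s(A,r)=1$, the method is said to stagnate for $s$ steps, and the restarted method GMRES($s$) then makes no progress from $r$.

Joubert [10, Theorem 3.4] identifies two possible causes of stagnation, the eigenvectors and the eigenvalues. For the first, he shows that any nonsingular matrix is similar to one which stagnates until the last step. For the second, he shows that for any nonsingular $P$ there is a matrix $A$ such that $PAP^{-1}$ stagnates for $N-1$ steps. The two statements are not quite symmetric. The matrix $A$ constructed for the second is not diagonal. It is a cyclic shift fitted to $P$ in such a way that $PAP^{-1}$ is unitary, so the construction does not prescribe the eigenvectors. This suggests the question studied here. What convergence behavior can the eigenvalues bring about when the eigenvectors really are given in advance? In particular, can a good choice of eigenvectors compensate for a poor spectrum?

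The first of Joubert's two statements has far-reaching successors. Greenbaum, Pták and Strakoš [7] proved that any nonincreasing convergence curve is possible with any nonzero eigenvalues, and all the corresponding systems are parametrized in [1]. There are extensions to Ritz values [5], to restarting [17], and to weighted and preconditioned iterations [12]. In these constructions the eigenvectors are adapted to the curve. The constraints which arise when the matrix must be tridiagonal and Toeplitz are examined in [3].

Less is known on the other side. Every convergence curve is produced by some unitary matrix ([8], [7]; see also [6]), which settles the case of orthonormal eigenvectors and the unit circle. Zavorin, O'Leary and Elman [18] showed that when a normal matrix stagnates for $N-1$ steps, so does a family of non-normal matrices with the same eigenvalues. For a Hilbert space operator $T$ whose spectrum surrounds the origin, a theorem of Müller and Tomilov [14, Corollary 4.7] provides a unit vector $r$ orthogonal to $Tr,\dots,T^nr$. The last two results concern stagnation only, and the latter has no finite-dimensional instances.

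It will be shown that eigenvalues which surround the origin permit all convergence curves, whatever the eigenvectors may be. The statement takes three forms, all over $\mathbb C$.

- If the eigenvalues may be selected from a compact set surrounding the origin, and $r$ is free, then every positive nonincreasing curve of the full length $N-1$ occurs (Theorem 4.1).
- If $r$ is also given and each of its eigencomponents has norm at most $\epsilon\|r\|$, then eigenvalues of modulus one produce every curve of $n$ steps which ends above $n2^n\epsilon$ (Theorem 4.2).
- If the whole matrix is given, and its spectrum or pseudospectrum closely follows a loop about the origin, then the choice of $r$ alone produces every curve of $n$ steps which ends above an explicit threshold (Theorem 5.1). For example, the threshold $\pi2^n/\sqrt M$ is valid for *every* nonsingular matrix which has the $M$th roots of unity among its eigenvalues.

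In each case the curve is reproduced exactly, including any periods of stagnation.

Section 2 fixes the terminology. A general existence theorem, based on the Brouwer degree, is proved in section 3. It is applied to prescribed eigenvectors in section 4 and to a prescribed matrix in section 5. Section 6 treats real or complex families with bounded condition numbers. For these the pseudospectral hypothesis is also necessary, and it fails precisely when one restart frequency gives uniform convergence for the whole family.

## 2. Definition of convergence curves and loops

A *convergence curve of length $n$* is a sequence $f=(f_1,\dots,f_n)$ with

$$1\equiv f_0\ge f_1\ge\dots\ge f_n>0$$

The pair $(A,r)$ *generates* $f$ if $\rho_k(A,r)=f_k$ for $1\le k\le n$.

It is convenient to work with Gram matrices. Let $\mathcal G$ be the convex set of Hermitian positive semidefinite matrices $G=\{G_{jk}\}_{j,k=0}^n$ with $G_{00}=1$. For $p(\lambda)=\sum_{k=0}^n a_k\lambda^k$, let $\|p\|_G^2=\sum_{j,k}\bar a_jG_{jk}a_k$. Let $\rho_k(G)$ be the minimum of $\|p\|_G$ subject to $\deg p\le k$ and $p(0)=1$. The matrix $G(A,r)$ with entries $(A^jr)^*(A^kr)/r^*r$ then satisfies $\rho_k(G(A,r))=\rho_k(A,r)$.

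For positive definite $G\in\mathcal G$, write

$$G=\begin{bmatrix}1&c^*\\ c&LL^*\end{bmatrix},\qquad g(G)=L^{-1}c \tag{2.1}$$

where $L$ is lower triangular with positive diagonal. The vector $g(G)$ depends continuously on $G$ and is real when $G$ is real. Taking Schur complements in the leading principal submatrices of $G$ gives

$$\rho_k(G)^2=1-\sum_{j=1}^k|g_j(G)|^2 \tag{2.2}$$

Thus $g$ is the vector of residual decrements used in [7] and [1].

**Lemma 2.1.** *Let $f$ be a convergence curve of length $n$, let $A$ be nonsingular, and let $r\neq0$. Suppose $G(A,r)$ is a limit of matrices $G\in\mathcal G$, each satisfying $\rho_k(G)=f_k$ for $1\le k\le n$. Then $(A,r)$ generates $f$.*

*Proof* Passing to the limit gives $\|p(A)r\|\ge f_n\|r\|>0$ whenever $\deg p\le n$ and $p(0)=1$. If $G(A,r)$ were singular, then $q(A)r=0$ for some nonzero $q$ of degree at most $n$. Since $A$ is nonsingular, we could remove all factors $\lambda$ from $q$ and scale it so that $q(0)=1$, a contradiction. Hence $G(A,r)$ is positive definite, and by (2.2) each $\rho_k$ is continuous there. ■

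Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *loop* is a continuous map $z:\mathbb T\to\mathbb C\setminus\{0\}$ with winding number one about the origin. It is *symmetric* if $z(-\theta)=\overline{z(\theta)}$ and $z(0)>0$.

A nonempty compact set $\Omega\subseteq\mathbb C\setminus\{0\}$ *surrounds the origin* if $0$ lies in a bounded component of $\mathbb C\setminus\Omega$. The image of a loop is an example. By the maximum principle and Runge's theorem, $\Omega$ surrounds the origin if and only if

$$\max_{\lambda\in\Omega}|p(\lambda)|\ge1\quad\text{for every polynomial }p\text{ with }p(0)=1 \tag{2.3}$$

**Lemma 2.2.** *If $\Omega$ surrounds the origin and $\epsilon>0$, then there is a loop all of whose points are within distance $\epsilon$ of $\Omega$. If $\Omega$ is closed under conjugation, the loop may be taken to be symmetric.*

*Proof* Let $U$ be the component of $\mathbb C\setminus\Omega$ containing $0$. Tile the plane by closed squares of diameter $\epsilon$, with sides parallel to the axes and with one square centered at $0$. Add the positively oriented boundaries of the squares which meet the closure of $U$, and cancel common edges. The resulting cycle has winding number one about $0$. Each remaining edge is disjoint from the closure of $U$, so it is a side of a square which meets $\partial U\subseteq\Omega$. The cycle is a sum of simple closed polygons, and at least one of them encloses $0$. With positive orientation, this polygon is the required loop.

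The polygon meets the real axis in finitely many points, and both signs occur among them. It therefore contains an arc whose endpoints are real and of opposite signs, and which has no other real points. This arc and its mirror image form a symmetric loop. ■

Finally, $\sigma(A)$ denotes the spectrum and $\Lambda_\epsilon(A)$ the $\epsilon$-pseudospectrum. The latter is the set of $\lambda$ such that $\|(A-\lambda I)v\|\le\epsilon$ for some unit vector $v\in\mathbb C^N$.

## 3. Basic existence theory

The systems to be constructed will be indexed by quadrature rules on the circle. For a probability measure $\mu$ on $\mathbb T$, define its moment vector by

$$m=\int\gamma\,d\mu\in\mathbb C^n,\qquad \gamma(\theta)=(e^{-\mathrm i\theta},\dots,e^{-\mathrm in\theta})^T$$

The moment vectors form a compact convex set $\mathcal C$. Let $\mathcal Q$ be the set of probability measures of the form

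$$\mu=\sum_{j=0}^n x_j\delta_{\theta_j},\qquad \theta_0=0,\quad x_j\ge0 \tag{3.1}$$

with the topology of weak convergence. Here $\delta_\theta$ is the unit mass at $\theta$. The next lemma belongs to the classical theory of moments (see [11]), and a proof is included for completeness.

**Lemma 3.1.**

1. *The origin is an interior point of $\mathcal C$.*
2. *Each $m\in\mathcal C$ is the moment vector of exactly one $\mu_m\in\mathcal Q$, and $\mu_m$ depends continuously on $m$.*
3. *If $m\in\partial\mathcal C$, then $\mu_m$ has at most $n$ atoms.*
4. *If $m\in\operatorname{int}\mathcal C$, then $\mu_m$ has exactly $n+1$ atoms $0=\theta_0<\dots<\theta_n<2\pi$. These atoms and their weights $x_j$ are continuous functions on $\operatorname{int}\mathcal C$.*

*Proof* 1: For small $m$, the density $(1+2\operatorname{Re}\sum_k m_ke^{\mathrm ik\theta})/2\pi$ is positive and has moment vector $m$.

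2–4: Let $m\in\partial\mathcal C$. A supporting hyperplane at $m$ gives a nonnegative trigonometric polynomial $q\not\equiv0$ of degree at most $n$ such that $\int q\,d\mu=0$ for every $\mu$ with moment vector $m$. All such measures are supported on the zeros of $q$, of which there are at most $n$. Their weights are then determined by a Vandermonde system. Thus $m$ has just one representing measure, and it has at most $n$ atoms.

Conversely, if $\mu$ has at most $n$ atoms $\theta_j$, then $q(\theta)=\prod_j|e^{\mathrm i\theta}-e^{\mathrm i\theta_j}|^2$ shows that its moment vector lies on $\partial\mathcal C$.

Now let $m$ be an interior point. By what has been shown, a representation (3.1) amounts to an identity $m=x_0\gamma(0)+(1-x_0)m'$ with $m'\in\partial\mathcal C$ and $0<x_0<1$. There is exactly one such identity, since the ray from $m$ in the direction $m-\gamma(0)$ meets $\partial\mathcal C$ exactly once. The resulting measure must have $n+1$ atoms.

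The moment map is thus a continuous bijection from the compact space $\mathcal Q$ onto $\mathcal C$, and so its inverse is continuous. Finally, let a sequence tend to an interior point $m$. Any subsequential limit of the ordered atoms and weights represents $\mu_m$. Since $\mu_m$ has $n+1$ distinct atoms, this limit is unique. ■

For real $m$, uniqueness implies that $\mu_m$ is invariant under $\theta\mapsto-\theta$.

For $m\in\partial\mathcal C$ and a loop $z$, define

$$p_{m,z}(\lambda)=\prod_{\theta\in\operatorname{supp}\mu_m}\left(1-\frac{\lambda}{z(\theta)}\right) \tag{3.2}$$

This polynomial has degree at most $n$ and equals $1$ at the origin. Its coefficients are real if $m$ is real and $z$ is symmetric.

The following theorem is the basis of all the later results. Its only quantitative hypothesis concerns the boundary of $\mathcal C$.

**Theorem 3.1.** *Let $z$ be a loop, symmetric if $\mathbb K=\mathbb R$. Let the nonsingular matrix $A(m)\in\mathbb K^{N\times N}$ and the nonzero vector $r(m)\in\mathbb K^N$ depend continuously on $m\in\mathbb K^n\cap\operatorname{int}\mathcal C$. Suppose that*

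$$\limsup_{m\to m'}\frac{\|p_{m',z}(A(m))\,r(m)\|}{\|r(m)\|}\le\eta\qquad\text{for every }m'\in\mathbb K^n\cap\partial\mathcal C \tag{3.3}$$

*Then every convergence curve of length $n$ with $f_n>\eta$ is generated by $(A(m),r(m))$ for some $m$.*

*Proof* We first deform the Gram matrices into the Toeplitz matrices of the moments. Write $z(\theta)=\exp(\mathrm i\theta+\ell(\theta))$ with $\ell$ continuous on $\mathbb T$. In the symmetric case take $\ell(0)$ real, so that $\ell(-\theta)=\overline{\ell(\theta)}$. Define loops

$$z_t=z\quad(0\le t\le1),\qquad z_t(\theta)=\exp(\mathrm i\theta+(2-t)\ell(\theta))\quad(1\le t\le2)$$

and define $H_t(m)\in\mathcal G$ by $\|p\|^2_{H_t(m)}=\int|p(z_t(\theta))|^2\,d\mu_m(\theta)$. Let

$$G_t(m)=\begin{cases}(1-t)\,G(A(m),r(m))+t\,H_t(m),&0\le t\le1\\ H_t(m),&1\le t\le2\end{cases}$$

For $0<\tau<1$ let $G_{t,\tau}(m)=(1-\tau)G_t(m)+\tau I$. These matrices belong to $\mathcal G$, are positive definite, and depend continuously on $(t,m)$. They are real if $\mathbb K=\mathbb R$.

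Fix a curve $f$ with $f_n>\eta$. For $0<\beta<1$ let $\mathcal D_\beta=\mathbb K^n\cap(1-\beta)\mathcal C$. This is a compact convex neighborhood of $0$ in $\mathbb K^n$, contained in $\operatorname{int}\mathcal C$. We claim that for some $\beta$,

$$\rho_n(G_{t,\tau}(m))<f_n\qquad\text{for all }m\in\partial\mathcal D_\beta,\quad 0\le t\le2,\quad 0<\tau\le\beta \tag{3.4}$$

Otherwise there is a sequence of counterexamples with $m_j\to m'\in\mathbb K^n\cap\partial\mathcal C$, $t_j\to t$ and $\tau_j\to0$. Take $p=p_{m',z_t}$. Since $z_{t_j}\to z_t$ uniformly and $\mu_{m_j}\to\mu_{m'}$ weakly,

$$\|p\|^2_{H_{t_j}(m_j)}\to\int|p(z_t(\theta))|^2\,d\mu_{m'}(\theta)=0$$

If $t\le1$, then $p=p_{m',z}$ and (3.3) applies to the other term of $G_{t_j}(m_j)$. If $t>1$, that term is eventually absent. In either case the upper limit of the norm of $p$ with respect to $G_{t_j,\tau_j}(m_j)$ is at most $\eta<f_n$. This contradiction proves (3.4).

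Fix such a $\beta$, let $0<\tau\le\beta$, and define

$$\Phi_t(m)=g(G_{t,\tau}(m))\in\mathbb K^n,\qquad \hat g_k=(f_{k-1}^2-f_k^2)^{1/2}\quad(1\le k\le n)$$

By (2.2) and (3.4),

$$\|\Phi_t(m)\|>(1-f_n^2)^{1/2}=\|\hat g\|\qquad\text{for }m\in\partial\mathcal D_\beta \tag{3.5}$$

We now use the Brouwer degree on $\mathcal D_\beta$, with its standard homotopy invariance and existence properties [4, chap. 1]. At $t=2$ we have $z_2(\theta)=e^{\mathrm i\theta}$, so the vector $c$ in (2.1) is $(1-\tau)m$. Hence $\Phi_2(m)=K(m)m$, where $K(m)$ is lower triangular with positive diagonal. Every convex combination of $K(m)$ and $I$ is nonsingular. Therefore $\Phi_2$ has degree one at $0$, and by (3.5) so does $\Phi_0$.

Again by (3.5), the segment from $0$ to $\hat g$ does not meet $\Phi_0(\partial\mathcal D_\beta)$. Thus $\Phi_0$ has degree one at $\hat g$, and $\Phi_0(m_\tau)=\hat g$ for some $m_\tau\in\mathcal D_\beta$. By (2.2), $\rho_k(G_{0,\tau}(m_\tau))=f_k$ for all $k\le n$.

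Let $\tau\to0$ along a sequence for which $m_\tau$ converges to some $m\in\mathcal D_\beta$. Then $G_{0,\tau}(m_\tau)\to G(A(m),r(m))$, and Lemma 2.1 applies. ■

## 4. Convergence curves for prescribed eigenvectors

Throughout this section $P\in\mathbb C^{N\times N}$, $N\ge2$, is a given nonsingular matrix, and only matrices $A=PDP^{-1}$ with $D$ diagonal are admitted.

### 4.1. The case of a free initial residual

**Theorem 4.1.** *For a nonempty compact set $\Omega\subseteq\mathbb C\setminus\{0\}$, the following are equivalent.*

1. *$\Omega$ surrounds the origin.*
2. *For every $N\ge2$, every nonsingular $P\in\mathbb C^{N\times N}$ and every convergence curve $f$ of length $N-1$, there are a diagonal matrix $D$ with entries in $\Omega$ and a vector $x$ with positive entries such that $(PDP^{-1},Px)$ generates $f$.*

*Proof* Assume 1, and let $n=N-1$. For a loop $z$ and $m\in\operatorname{int}\mathcal C$, use the atoms and weights of $\mu_m$ to define

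$$A(m)=P\operatorname{diag}\{z(\theta_0),\dots,z(\theta_n)\}P^{-1},\qquad r(m)=P\,(x_0,\dots,x_n)^T$$

These are continuous by Lemma 3.1. Since the weights sum to one, $\|r(m)\|\ge1/(\sqrt N\|P^{-1}\|)$. For $m'\in\partial\mathcal C$ and $p=p_{m',z}$,

$$\|p(A(m))r(m)\|\le\|P\|\sum_jx_j|p(z(\theta_j))|=\|P\|\int|p(z(\theta))|\,d\mu_m(\theta)\to0$$

as $m\to m'$. Thus Theorem 3.1 applies with $\eta=0$. It shows that $f$ is generated with eigenvalues on the loop and with $x$ a probability vector.

By Lemma 2.2 this can be done for a sequence of loops whose points approach $\Omega$ uniformly. Along a subsequence, the eigenvalues converge to points of $\Omega$ and the vectors $x$ converge to a probability vector. By Lemma 2.1 the limiting pair generates $f$. No entry of the limit $x$ vanishes, since $f_{N-1}>0$. This proves 2.

If 1 fails, then by (2.3) there is a polynomial with $p(0)=1$ and $|p|<1$ on $\Omega$. For $P=I$ and $N>\deg p$, the curve $(1,\dots,1)$ is then impossible. ■

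In particular, over $\mathbb C$ the first part of [10, Theorem 3.4] remains true when its matrix $A$ is required to be diagonal with entries of modulus one. The resulting system has condition number at most $\operatorname{cond}(P)^2$. The corresponding statement with real $P$ and real $D$ is false for $N\geq3$, since $P=I$ gives $r^*A^2r>0$ and hence $\rho_2(A,r)<1$.

### 4.2. The case of a given initial residual

Suppose now that $r=Px$ is also given, so that only the eigenvalues are free. Some curves must then be lost. Indeed, let all $x_j$ be nonzero, and let $p$ be the optimal polynomial for the first step. Each eigenvalue satisfies $|p(\lambda_j)|\,|x_j|\le\rho_1\|P^{-1}\|\,\|r\|$. Using $p^2$ for the second step gives $\rho_2\le C\rho_1^2$, with $C$ depending only on $P$ and $r$. However, if $r$ is spread over many eigenvectors, then only curves with small final values can be lost.

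**Theorem 4.2.** *Let $r=v_1+\dots+v_N\ne0$, where $v_j$ is a multiple of column $j$ of $P$ and $\|v_j\|\le\epsilon\|r\|$. For every convergence curve of length $n$ with $f_n>n2^n\epsilon$, there is a diagonal matrix $D$ with entries of modulus one such that $(PDP^{-1},r)$ generates $f$.*

*Proof* Take $z(\theta)=e^{\mathrm i\theta}$. For $m\in\operatorname{int}\mathcal C$, divide $[0,1]$ into consecutive intervals $I_0,\dots,I_n$ whose lengths are the weights of $\mu_m$. Let $\Theta$ be the step function equal to $\theta_k$ on $I_k$, and let $\omega_j$ be the mean of $\Theta$ over $[(j-1)/N,\,j/N]$. Then

$$A(m)=P\operatorname{diag}\{e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_N}\}P^{-1}$$

is continuous in $m$. Set $r(m)=r$.

Let $m'\in\partial\mathcal C$ and $p=p_{m',z}$. For all but at most $n$ indices $j$, the interval $((j-1)/N,\,j/N)$ lies in a single $I_k$. For such an index, $\omega_j$ is an atom of $\mu_m$ of weight at least $1/N$, so

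$$|p(e^{\mathrm i\omega_j})|\le N\int|p(e^{\mathrm i\theta})|\,d\mu_m(\theta)$$

The right-hand side tends to zero as $m\to m'$. For the remaining indices, $|p(e^{\mathrm i\omega_j})|\le2^n$. Since $p(A(m))r=\sum_jp(e^{\mathrm i\omega_j})v_j$, condition (3.3) holds with $\eta=n2^n\epsilon$. ■

For instance, if the entries of $P^{-1}r$ have equal moduli, one may take $\epsilon=\operatorname{cond}(P)/\sqrt N$.

## 5. Convergence curves for a prescribed matrix

We now fix $A$ and vary only $r$. The eigenvalues can no longer move along the loop, so their motion is imitated by interpolating between neighboring eigenvectors. The difficulty is that combinations of nonorthogonal eigenvectors may nearly cancel. This is prevented by Ball's complex plank theorem [2], in the following form: for any unit vectors $v_1,\dots,v_M\in\mathbb C^N$ there is a unit vector $y$ such that

$$|y^*v_j|\ge M^{-1/2},\qquad 1\le j\le M \tag{5.1}$$

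### 5.1. The case of a general matrix

For $M\ge3$, let $h_1,\dots,h_M$ be the piecewise linear hat functions on $\mathbb T$ with nodes $2\pi j/M$, and let

$$\xi_j(m)=\int h_j\,d\mu_m$$

The functions $\xi_j$ are continuous and nonnegative on $\mathcal C$, and they sum to one. For $m\in\partial\mathcal C$, at most $2n$ of them are nonzero.

**Lemma 5.1.** *Let $A$ be nonsingular, and let $z$ be a loop with $|z(\theta)|\ge a>0$. Let $v_1,\dots,v_M$ be unit vectors such that*

$$\|(A-z(\theta)I)v_j\|\le d\qquad\text{whenever }h_j(\theta)>0$$

*Assume either that $\|A\|\le R$, or that each $v_j$ is an eigenvector for an eigenvalue of modulus at most $R$. Let $E=(d/a)(1+R/a)^{n-1}$.*

1. *If $m\in\partial\mathcal C$ and $\xi_j(m)>0$, then $\|p_{m,z}(A)v_j\|\le E$.*
2. *Every convergence curve of length $n$ with $f_n>\sqrt M\,E$ is generated by $(A,r)$ for some $r\in\mathbb C^N$.*

*Proof* 1: Some atom $\theta$ of $\mu_m$ has $h_j(\theta)>0$. The corresponding factor of (3.2) maps $v_j$ to a vector of norm at most $d/a$. Under either assumption, each of the other factors, of which there are at most $n-1$, increases the norm by a factor of at most $1+R/a$.

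2: Choose $y$ as in (5.1). Multiply each $v_j$ by a scalar of modulus one so that $y^*v_j\ge M^{-1/2}$, which does not affect the hypotheses. Let $r(m)=\sum_j\xi_j(m)v_j$. This is continuous on all of $\mathcal C$, and

$$\|r(m)\|\ge y^*r(m)\ge M^{-1/2}$$

By part 1, $\|p_{m,z}(A)r(m)\|\le E$ for $m\in\partial\mathcal C$. Theorem 3.1 now applies with $A(m)=A$ and $\eta=\sqrt M\,E$. ■

**Theorem 5.1.** *Let $A\in\mathbb C^{N\times N}$ be nonsingular, and let $z$ be a loop of finite length $\mathcal L$ with $|z(\theta)|\ge a>0$. Suppose that for some $\epsilon>0$ one of the following holds.*

1. *Every point of the loop is within distance $\epsilon$ of an eigenvalue of $A$ of modulus at most $R$.*
2. *The loop lies in $\Lambda_\epsilon(A)$, and $\|A\|\le R$.*

*Then every convergence curve of length $n$ with*

$$f_n>\frac{3\sqrt{\mathcal L\epsilon}}{a}\left(1+\frac Ra\right)^{n-1} \tag{5.2}$$

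*is generated by $(A,r)$ for some $r\in\mathbb C^N$.*

*Proof* Since $\mathcal L\ge a$ and $f_n\le1$, condition (5.2) forces $\epsilon<\mathcal L/9$. Let $M=\lceil\mathcal L/\epsilon\rceil$, so that $3\le M\le2\mathcal L/\epsilon$. Parametrize the loop proportionally to arc length, and let $z_j=z(2\pi j/M)$. Then $|z(\theta)-z_j|\le\epsilon$ whenever $h_j(\theta)>0$.

In both cases there are unit vectors $v_j$ with $\|(A-z_jI)v_j\|\le\epsilon$. In case 1 they may be taken to be eigenvectors for eigenvalues of modulus at most $R$. Lemma 5.1 applies with $d=2\epsilon$, and $2\epsilon\sqrt M\le3\sqrt{\mathcal L\epsilon}$. ■

Case 1 places no condition on the eigenvectors, the Jordan structure, the remaining eigenvalues or the norm of $A$. For the spectrum of the cyclic shift used in [10], it takes the following form.

**Corollary 5.1.** *Let $A$ be any nonsingular matrix whose spectrum contains the $M$th roots of unity, $M\ge3$. Then every convergence curve of length $n$ with $f_n>\pi2^n/\sqrt M$ is generated by $(A,r)$ for some complex $r$.*

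*Proof* Use Lemma 5.1 with $z(\theta)=e^{\mathrm i\theta}$, $a=R=1$ and $d=2\pi/M$. ■

Some positive threshold is necessary here. Let $M$ be odd, and let $A$ be unitary with exactly these eigenvalues. Suppose that $(1,f_2)$ were generated for arbitrarily small $f_2$. By compactness and the continuity of $\rho_k$ in $r$ [10, Lemma 3.1], some unit vector would have $\rho_1=1$ and $\rho_2=0$. It would be a combination of two eigenvectors with $r^*Ar=0$. This requires two opposite eigenvalues, and $A$ has no such pair.

Case 2 complements the pseudospectral bound of [15] (see also [10, Theorem 3.2]). By (2.3), that bound gives no information when $\Lambda_\epsilon(A)$ contains a loop. Theorem 5.1 shows that, within the range (5.2), the matrix then imposes no restriction on the residual norms other than monotonicity.

### 5.2. The case of a Jordan block

When approximate eigenvectors are known explicitly, the plank theorem can be avoided. In the next example this removes the square root in (5.2) and also yields real initial residuals.

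**Theorem 5.2.** *Let $A$ be the Jordan block of order $N$ with eigenvalue $\alpha$, where $0<\alpha<1/2$. Every convergence curve of length $n$ with*

$$f_n\ge(2\alpha)^N(2+1/\alpha)^n$$

*is generated by $(A,r)$ for some $r\in\mathbb R^N$.*

*Proof* Take the symmetric loop $z(\theta)=\alpha e^{\mathrm i\theta}$. Let $w=z(\theta)-\alpha$, so that $|w|\le2\alpha$, and let $v(\theta)=(1,w,\dots,w^{N-1})^T$. Then

$$\|(A-z(\theta)I)v(\theta)\|=|w|^N\le(2\alpha)^N,\qquad \|I-A/z(\theta)\|\le2+1/\alpha$$

For real $m\in\mathcal C$, the vector $r(m)=\int v\,d\mu_m$ is real, depends continuously on $m$, and has first entry $1$. For real $m\in\partial\mathcal C$, estimating each atom separately gives

$$\|p_{m,z}(A)r(m)\|\le\alpha^{-1}(2\alpha)^N(2+1/\alpha)^{n-1}<f_n$$

The result follows from Theorem 3.1 with $\mathbb K=\mathbb R$. ■

For $\alpha=1/4$ the threshold is $6^n2^{-N}$. Thus this one matrix produces all curves of length up to $N/3$, apart from those which become exponentially small in $N$.

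The same matrix satisfies case 2 of Theorem 5.1 with a fixed loop, $R=5/4$ and $\epsilon=2^{-N}$, while $\rho_N(A,r)=0$ for every $r$. Hence in case 2 the range $n=O(\log\epsilon^{-1})$ allowed by (5.2) cannot in general be improved by more than a constant factor.

## 6. Families of matrices and the restart frequency

Suppose that a family of systems is to be solved, such as the preconditioned discretizations of one problem on a sequence of meshes. If $\varphi_s(A)\le1/2$ throughout the family, then by (1.3) every cycle of GMRES($s$) at least halves the residual norm, for every member and every initial residual. The next theorem describes what happens otherwise. It allows real data and assumes nothing about the lengths of the loops.

One fact from operator theory is needed. For a bounded operator $T$ on an infinite-dimensional complex Hilbert space, let $\sigma_{\pi e}(T)$ be the set of $\lambda$ such that $T-\lambda I$ is not bounded below on any closed subspace of finite codimension. This is a compact subset of $\sigma(T)$, and the polynomially convex hulls of the two sets have the same interior ([13, Corollary III.19.16 and Theorem III.19.18]; see the proof of [14, Theorem 4.6]). In particular, if $\sigma(T)$ surrounds the origin, then so does $\sigma_{\pi e}(T)$. Our use of this set to obtain orthogonal approximate eigenvectors follows [14].

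**Theorem 6.1.** *Let $\mathcal F$ be a nonempty set of nonsingular matrices over $\mathbb K$, of arbitrary orders, whose condition numbers are bounded. The following are equivalent.*

1. *There is no $s$ such that $\varphi_s(A)\le1/2$ for all $A\in\mathcal F$.*
2. *For every $\epsilon>0$ there is an $A\in\mathcal F$ such that $\Lambda_\epsilon(A/\|A\|)$ contains a loop.*
3. *For every $n$ and every $\eta>0$ there is a single $A\in\mathcal F$ such that every convergence curve of length $n$ with $f_n>\eta$ is generated by $(A,r)$ for some $r$ over $\mathbb K$.*

*Proof* The curves $(1,\dots,1)$ show that 3 implies 1. We assume 1 or 2 and prove both 2 and 3. All three statements are unaffected by scaling, so let $\|A\|=1$ throughout $\mathcal F$.

Under 1, choose $A_k\in\mathcal F$ with $\varphi_k(A_k)>1/2$. Under 2, choose $A_k$ so that $\Lambda_{1/k}(A_k)$ contains a loop. In either case

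$$\liminf_{k\to\infty}\|p(A_k)\|\ge1/2\qquad\text{for every polynomial }p\text{ with }p(0)=1 \tag{6.1}$$

This is immediate under 1. Under 2, condition (2.3) gives a point $\lambda$ on the $k$th loop with $|p(\lambda)|\ge1$, and necessarily $|\lambda|\le2$. A unit vector with $\|(A_k-\lambda I)v\|\le1/k$ then satisfies $\|p(A_k)v-p(\lambda)v\|=O(1/k)$, which gives (6.1).

Fix a free ultrafilter on the positive integers, and let $\mathcal H$ be the ultraproduct of the complex spaces on which the $A_k$ act [9]. Thus $\mathcal H$ is the Hilbert space of bounded sequences $(x_k)$, modulo those of norm zero, whose inner product is the limit of $x_k^*y_k$ along the ultrafilter. The sequence $(A_k)$ defines an operator $T$ on $\mathcal H$, and $T$ is invertible because the $\|A_k^{-1}\|$ are bounded.

By (6.1), $\|p(T)\|\ge1/2$ whenever $p(0)=1$. Applying this to the powers of $p$ shows that $p(T)$ has spectral radius at least one. By (2.3), $\sigma(T)$ surrounds the origin. Hence $\mathcal H$ is infinite-dimensional, and $\Omega=\sigma_{\pi e}(T)$ also surrounds the origin. If $\mathbb K=\mathbb R$, then entrywise conjugation commutes with $T$, so $\Omega$ is closed under conjugation.

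Let $2a$ be the distance from $0$ to $\Omega$, and let $0<\epsilon<a$. Take a loop $z$ as in Lemma 2.2, symmetric if $\mathbb K=\mathbb R$. Then $|z(\theta)|\ge a$. For sufficiently large $M$ there are $\lambda_1,\dots,\lambda_M\in\Omega$ such that $|z(\theta)-\lambda_j|\le2\epsilon$ whenever $h_j(\theta)>0$.

By the definition of $\Omega$, we may choose unit vectors $v_1,\dots,v_M\in\mathcal H$ in succession so that $\|(T-\lambda_jI)v_j\|<\epsilon$, with each $v_j$ orthogonal to the earlier vectors and to their conjugates. If $\mathbb K=\mathbb C$, let $w_j=v_j$. If $\mathbb K=\mathbb R$, let $w_j=\operatorname{Re}v_j$, after replacing $v_j$ by $\mathrm iv_j$ if necessary so that $\|w_j\|^2\ge1/2$. In both cases the Gram matrix of the $w_j$ is diagonal with entries at least $1/2$.

Represent each $v_j$ by a sequence of unit vectors. Since only finitely many strict inequalities are involved, there is an index $k$ for which the $k$th terms, again denoted by $v_j$ and $w_j$, have the following two properties:

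- $\|(A_k-\lambda_jI)v_j\|<\epsilon$ for all $j$;
- the smallest eigenvalue of the Gram matrix of the $w_j$ exceeds $1/4$.

Then $\|(A_k-z(\theta)I)v_j\|\le3\epsilon$ whenever $h_j(\theta)>0$. The loop therefore lies in $\Lambda_{3\epsilon}(A_k)$, which proves 2.

For $m\in\mathbb K^n\cap\mathcal C$, let $r(m)=\sum_j\xi_j(m)w_j$. This is a nonzero vector over $\mathbb K$ which depends continuously on $m$. Suppose that $m$ lies on $\partial\mathcal C$. At most $2n$ of the $\xi_j(m)$ are nonzero, so $\|r(m)\|\ge1/(2\sqrt{2n})$. Also $\|p_{m,z}(A_k)w_j\|\le\|p_{m,z}(A_k)v_j\|$, because $p_{m,z}(A_k)$ is real when $\mathbb K=\mathbb R$. Part 1 of Lemma 5.1, with $d=3\epsilon$ and $R=1$, now gives

$$\frac{\|p_{m,z}(A_k)r(m)\|}{\|r(m)\|}\le6\sqrt{2n}\;\frac\epsilon a\left(1+\frac1a\right)^{n-1}$$

The number $a$ does not depend on $\epsilon$, so the right-hand side is at most $\eta$ if $\epsilon$ was chosen small enough. Theorem 3.1 then proves 3. ■

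Consequently, if even one convergence curve is generated by no member of such a family, then some fixed restart frequency halves the residual norm in every cycle, for every member. The proof gives no estimate of this frequency.

## 7. Conclusions

Over the complex numbers, and with the initial residual free, the eigenvectors of a matrix exclude no positive nonincreasing GMRES convergence curve of length $N-1$. This remains so when the eigenvalues are confined to any compact set surrounding the origin. Moreover, a single matrix whose spectrum or pseudospectrum closely follows a loop about the origin produces all curves above the threshold (5.2). For families with bounded condition numbers, such arbitrary behavior is the only alternative to uniform convergence of a restarted method.

These are existence results, and they do not describe a typical initial residual. Two quantitative questions are left open. One is whether the length of order $\log M$ in Corollary 5.1 can be increased to a power of $M$. The other is to find a counterpart of (5.2) for general real matrices with real initial residuals.
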